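# The price of an unknown mean for multicenter configurations in random field estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graham and Cortés showed that solutions of the multi-circumcenter problem asymptotically minimize the maximum simple kriging error as correlation vanishes. They proposed extending this result to fields with unknown mean. We show that the extension fails already for an unknown constant mean, and we measure by how much. For a continuous, positive, strictly decreasing isotropic covariance, with or without sensor noise, every limit of optimal configurations is a *net*: its agents are at least one covering radius apart. For each $n\ge2$ we construct a trapezoid whose unique multi-circumcenter solution is not a net. We then prove that a limit configuration of $mn$ agents has covering radius at most $\sqrt{2+2/m}$ times the best one for $n$ agents. For every integer $m\ge1$ this constant is sharp when $n$, the dimension, and a star-shaped domain may vary. On simplices of growing dimension we match it up to $O(m^{-2})$, and obtain the lower bound $4/\sqrt5$ for $m=1$.

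## I. Introduction

*Problem statement:* A sensor network that maps a weakly correlated field with known mean should make the largest gap between its agents as small as possible. In practice the mean has to be estimated from the same data, and two nearby agents then carry redundant information about it. This paper asks whether that redundancy changes the optimal deployment in the limit of near independence, and how much coverage it can cost.

*Literature review:* Johnson, Moore and Ylvisaker [2] related minimax distance designs on discrete spaces to prediction under near independence; see [4] for a survey. Graham and Cortés [1] treated convex polytopes and simple kriging, and connected the optimal deployments with circumcenter Voronoi configurations. Their conclusions list the case of an unknown mean as future work. We know of no later treatment of that question. In potential theory, best coverings arise similarly as limits of optimal polarization configurations [5].

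The closest geometric results concern nets. Bondarenko, Hardin and Saff [6] prove that limits of Riesz energy minimizers, as the exponent grows, are nets. The greedy rule of Gonzalez [7] produces nets whose covering radius is at most twice the optimum. Pronzato and Zhigljavsky [8] show that its ratio of covering radius to separation cannot be improved along nested sequences. These results do not say how far the *best* net of a given size can be from the best covering. That question is a Euclidean analogue of comparing independent domination with domination in graphs [12].

We borrow an inequality of Vybíral [10], the averaging bound of Rankin [9], a standard exchange argument for energy minimizers (see [6]), and the boundary-length method for covering thin rectangles (see [11]).

*Statement of contributions:* We work with an unknown constant mean and the covariances described in Section II-B.

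1. Every limit of optimal configurations is a net. It covers at least as well as any net with fewer tight pairs than agents (Theorem IV.4). Agents are allowed to collide, and no smoothness or noise is assumed.
2. The multi-circumcenter solution can fail to be asymptotically optimal in a convex polygon, for every $n\ge2$ (Theorem V.2).
3. Over compact connected domains of all dimensions and all network sizes, the worst-case loss in covering radius is exactly $2$. It is exactly $\sqrt{2+2/m}$ if the network has $m$ times as many agents (Theorem IV.7).

For convex polytopes of all dimensions we obtain nearly matching bounds, but not the exact constant. We also show that no dimension-independent number of extra agents brings the loss below $\sqrt2$.

*Organization:* Section II fixes notation and Section III defines asymptotic optimality. Section IV contains the main results, Section V gives planar examples, and Section VI concludes. Appendix A proves two matrix inequalities.

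## II. Preliminaries

A *domain* is a compact connected set $\mathcal D\subset\mathbb R^d$ with more than one point. A *configuration* is a tuple $P=(p_1,\dots,p_n)\in\mathcal D^n$, possibly with repeated entries. We write $\mathrm d(s,P)=\min_i\|s-p_i\|$.

### A. Coverings and nets

The covering radius and the separation of $P$ are
$$\mathcal H_{\rm DC}(P)=\max_{s\in\mathcal D}\mathrm d(s,P),\qquad \operatorname{sep}(P)=\min_{i\ne j}\|p_i-p_j\|.$$
Let $R_n=\min_{\mathcal D^n}\mathcal H_{\rm DC}>0$ and $\Delta_n=\max_{\mathcal D^n}\operatorname{sep}$. The configurations attaining $R_n$ are the solutions of the *multi-circumcenter problem*.

We call $P$ a *net* if $\operatorname{sep}(P)\ge\mathcal H_{\rm DC}(P)$. An unordered pair of its agents is *tight* if their distance equals $\mathcal H_{\rm DC}(P)$.

Suppose that $z_1,\dots,z_q$ have mutual distances at least $r$ and lie in a ball with center $c$ and radius $R$. From $\sum_{i<j}\|z_i-z_j\|^2\le q\sum_i\|z_i-c\|^2$ we get Rankin's bound
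$$r^2(1-1/q)\le 2R^2.\tag{1}$$
In particular, for $\beta>0$,
$$r\le\sqrt2\ \text{ and }\ R^2\le r^2/2-\beta\quad\Longrightarrow\quad q\le1/\beta.\tag{2}$$

### B. Spatial prediction via ordinary kriging

Let $g(\|s-s'\|)$ be a covariance on $\mathbb R^d$. Throughout, $g$ is continuous, positive and strictly decreasing, and $\rho=g/g(0)$. The exponential and Gaussian models qualify in every dimension.

As in [1], the field has covariance $g^k$ with $k\in\mathbb N$, and measurements carry independent errors of variance $\tau^2\ge0$. Here, however, the mean is an unknown constant. A linear predictor is then unbiased when its weights sum to one, and the best such predictor is the *ordinary kriging* predictor [3].

Put $\nu=\tau^2/g(0)^k$, $\boldsymbol c=(\rho(\|s-p_i\|)^k)_i$ and $\boldsymbol\Sigma=[\rho(\|p_i-p_j\|)^k]_{i,j}$. The mean-squared error at $s$, divided by $g(0)^k$, is
$$\sigma_k^2(s;P)=\min_{\mathbf 1^Tw=1}\left\{1-2w^T\boldsymbol c+w^T\boldsymbol\Sigma w+\nu\|w\|^2\right\}.\tag{3}$$
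This expression remains meaningful when agents coincide.

## III. Problem statement

Fix $n\ge2$. The network seeks to minimize $\mathcal M^{(k)}(P)=\sup_{s\in\mathcal D}\sigma_k^2(s;P)$. For distinct agents in an uncorrelated field, this error would be $1+(1+\nu)/n$. We define the *gain* as the improvement on that value,
$$\mathcal G^{(k)}(P)=1+\frac{1+\nu}{n}-\mathcal M^{(k)}(P).$$

The gain of any fixed configuration of distinct points tends to zero. Configurations must therefore be compared through ratios of gains, as in the proof of [1, Theorem IV.4]. With a known mean, the corresponding gain of such a configuration has order $\rho(\mathcal H_{\rm DC}(P))^{2k}/(1+\nu)$, which is why the multi-circumcenter problem appears in [1].

We call a sequence $(P_k)$ *asymptotically optimal* if, for all large $k$,
$$\mathcal G^{(k)}(P_k)\ge e^{-o(k)}\sup_{\mathcal D^n}\mathcal G^{(k)}.$$
Its cluster points are called *limit configurations*. The supremum is positive by Proposition IV.3, so such sequences exist, and any sequence of exact minimizers of $\mathcal M^{(k)}$ is one. The requirement is deliberately weak, which strengthens the negative results below. Our goal is to compare limit configurations with multi-circumcenter solutions.

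## IV. Optimal network configurations with unknown mean

Section IV-A bounds the gain in terms of covering radius and separation. Section IV-B passes to the limit, and Section IV-C determines the resulting loss of coverage.

### A. Clustered configurations have negative gain

For a configuration $P$, define
$$U(s)=\sum_i\rho(\|s-p_i\|)^k,\qquad U=\min_{s\in\mathcal D}U(s),\qquad S=\sum_{i\ne j}\rho(\|p_i-p_j\|)^k,$$
where the last sum is over ordered pairs. Then
$$\rho(\mathcal H_{\rm DC}(P))^k\le U\le n\rho(\mathcal H_{\rm DC}(P))^k,\qquad S\ge2\rho(\operatorname{sep}(P))^k.\tag{4}$$

**Lemma IV.1** *Every configuration satisfies $\mathcal G^{(k)}(P)\ge 2U/n-S/n^2$. If $S\le1/4$, then also $\mathcal G^{(k)}(P)\le 2U/n+2U^2-S/(2n^2)$.*

*Proof:* Write $\boldsymbol\Sigma=I+E$ and $w=\mathbf 1/n+z$ with $\mathbf 1^Tz=0$. Set $v=\boldsymbol c-E\mathbf 1/n$. The expression in braces in (3) equals
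$$1+\frac{1+\nu}n-\frac{2U(s)}n+\frac S{n^2}-2z^Tv+z^T\big((1+\nu)I+E\big)z.$$
Taking $z=0$ gives the first bound.

If $S\le1/4$, then $\|E\|\le 1/4$. The last two terms therefore add up to at least $-2z^Tv+\|z\|^2/2\ge-2\|v\|^2$. Since $\boldsymbol c$ and $E\mathbf 1$ have nonnegative entries,
$$\|v\|^2\le U(s)^2+S^2/n^2\le U(s)^2+S/(4n^2).$$
Evaluating at a minimizer of $U(s)$ gives the second bound. ■

The upper bound does not cover agents that approach each other as $k$ grows. Without noise, such clusters can have unbounded kriging weights and can measure derivatives of the field. The next result rules them out.

**Proposition IV.2 (Uniform upper bound on the gain)** *There is $k_0$, depending only on $\mathcal D$, $n$ and $\rho$, such that $k\ge k_0$ and $\mathcal G^{(k)}(P)\ge0$ imply*
$$\mathcal G^{(k)}(P)\le3\rho(\mathcal H_{\rm DC}(P))^k-n^{-2}\rho(\operatorname{sep}(P))^k.\tag{5}$$

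*Proof:* Fix $\theta\in(0,1)$ and at least $2n/\theta^2$ distinct test points in $\mathcal D$, finite in number. For large $k$, their correlation matrix has norm at most $2$.

Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of the standardized field values at $p_1,\dots,p_n$. Its rank is at most $n$. The projections of the standardized values at the test points therefore have squared norms summing to at most $2n$. Hence some test point $s$ satisfies $|w^T\boldsymbol c|\le\theta(w^T\boldsymbol\Sigma w)^{1/2}$ for all $w$. At that point,
$$\sigma_k^2(s;P)\ge(1-\theta)\Big(1+\min_{\mathbf 1^Tw=1}w^T\boldsymbol\Sigma w\Big)+\frac\nu n.$$

Suppose that $S>1/4$. Then $\rho(\operatorname{sep}(P))^k>1/(4n^2)$, and so $\rho(\operatorname{sep}(P))^{k+1}>1/(16n^4)$. Apply Lemma A.1 to the matrix $[\rho(\|p_i-p_j\|)^{\lceil k/2\rceil}]$, followed by Lemma A.2 if $k$ is odd. This gives
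$$\min_{\mathbf 1^Tw=1}w^T\boldsymbol\Sigma w\ge\frac1n+\frac1{64n^6}-o(1),$$
uniformly in $P$. If $\theta$ is small in terms of $n$ and $k$ is large, it follows that $\mathcal G^{(k)}(P)<0$.

Thus nonnegative gain forces $S\le1/4$. Increase $k_0$ so that $2n^2\rho(R_n)^{k_0}\le1$. Lemma IV.1 and (4) now give (5). ■

### B. Limit configurations are nets

**Proposition IV.3 (Positive gain is attainable)** *For every $k$, one has $\sup_{\mathcal D^n}\mathcal G^{(k)}\ge 2n^{-2}\rho(\Delta_{n+1})^k$.*

*Proof:* Let $P$ minimize $S$, and let $s$ minimize $U(s)$. Moving $p_i$ to $s$ cannot decrease $S$, so
$$\sum_{j\ne i}\rho(\|p_i-p_j\|)^k\le U-\rho(\|s-p_i\|)^k.$$
Summing over $i$ gives $S\le(n-1)U$. Two of the points $s,p_1,\dots,p_n$ are within distance $\Delta_{n+1}$ of each other. Hence $2\rho(\Delta_{n+1})^k\le S+2U\le(n+1)U$. Finally, Lemma IV.1 gives $\mathcal G^{(k)}(P)\ge(n+1)U/n^2$. ■

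**Theorem IV.4 (Minima of $\mathcal M$ under near independence)** *Every limit configuration $P\in\mathcal D^n$ is a net with $\mathcal H_{\rm DC}(P)\le\Delta_{n+1}$. Moreover, $\mathcal H_{\rm DC}(P)\le\mathcal H_{\rm DC}(Q)$ for every net $Q\in\mathcal D^n$ with fewer than $n$ tight pairs. A fixed configuration that is not a net has negative gain for all large $k$.*

*Proof:* By (5), for $k\ge k_0$ any configuration with nonnegative gain satisfies
$$\rho(\operatorname{sep})\le(3n^2)^{1/k}\rho(\mathcal H_{\rm DC}).$$
Since $\rho$ is continuous and strictly decreasing, this proves the last assertion and shows that limit configurations are nets.

For an asymptotically optimal sequence, (5) also gives
$$3\rho(\mathcal H_{\rm DC}(P_k))^k\ge e^{-o(k)}\sup\mathcal G^{(k)}.$$
Insert Proposition IV.3, take $k$th roots and pass to the limit. This yields $\mathcal H_{\rm DC}(P)\le\Delta_{n+1}$.

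For $Q$ as in the statement, $S\le(2n-2+o(1))\rho(\mathcal H_{\rm DC}(Q))^k$. By Lemma IV.1 and (4),
$$\mathcal G^{(k)}(Q)\ge(2n^{-2}-o(1))\rho(\mathcal H_{\rm DC}(Q))^k.$$
Taking $k$th roots as before completes the proof. ■

### C. Sharp bounds on the loss of coverage

We now look for domains in which every net covers badly. The main ingredient is a finite set that no $r$-separated set can approximate to much better than $r/\sqrt2$, at all scales $r\le\sqrt2$ simultaneously.

**Lemma IV.5** *For each $\epsilon\in(0,1)$ there is a finite set $X$ of unit vectors, with nonnegative inner products, that has the following property. Let $0<r\le\sqrt2$, and let $P$ be a finite set with mutual distances at least $r$ in any Euclidean space containing $X$. Then at least $(1-\epsilon)|X|$ points $x\in X$ satisfy*
$$\mathrm d(x,P)^2>r^2/2-\epsilon.\tag{6}$$

*Proof:* Choose an integer $J\ge36/\epsilon^2$, put $\eta=\epsilon/(4\sqrt J)$, and choose an integer $B\ge2J/(\epsilon\eta)^2$. Take the complete $B$-ary tree of depth $J$, with orthonormal vectors $e_v$ indexed by its nonroot nodes. Place the root at $0$, and place each child $v$ of a node $u$ at $x_v=x_u+J^{-1/2}e_v$. Let $X$ consist of the leaves.

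Put $T=r^2/2-\epsilon<1$. Say that $z\in P$ *marks* $v$ if $\|z-x_v\|^2\le T$ and $\langle z,e_v\rangle>\eta$. If $z$ marks a child of $u$, then
$$\|z-x_u\|^2\le T+3J^{-1/2}\le r^2/2-\epsilon/2.$$
By (2), at most $2/\epsilon$ points of $P$ do so. Each marks at most $\eta^{-2}$ children $v$ of $u$, because $\|z-x_u\|\le1$ and $x_u\perp e_v$. A uniformly random path from the root to a leaf therefore meets a marked node with probability at most $2J/(\epsilon\eta^2B)\le\epsilon$.

Consider a leaf whose path has no marked node, and suppose that some $z\in P$ is within squared distance $T$ of it. If $v$ is on the path, has parent $u$, and satisfies $\|z-x_v\|^2\le T$, then
$$\|z-x_u\|^2=\|z-x_v\|^2-\frac1J+\frac{2\langle z,e_v\rangle}{\sqrt J}\le\|z-x_v\|^2-\frac{1-\epsilon/2}J.$$
Iterating up to the root gives $\|z\|^2\le T-1+\epsilon/2<0$, which is impossible. Hence the leaf satisfies (6). ■

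We attach to $X$ many protrusions in mutually orthogonal directions. A covering can handle $m+1$ of them with a single agent, whereas almost every agent of a net can handle only one.

**Proposition IV.6 (Domains with no good net)** *Let $m\ge1$ and $q=m+1$. Let $\kappa$ be $0$ or $1/(2q)$, put $a^2=1-(1-\kappa)/q$, and let $0<\gamma<1-a^2$. There are $n\ge2$ and a domain $\mathcal D$ such that $R_n^2\le a^2+2\gamma$, while every net $P\in\mathcal D^{mn}$ has $\mathcal H_{\rm DC}(P)^2>2(1-\gamma)$. The domain is a star-shaped finite union of polytopes if $\kappa=0$, and a simplex if $\kappa=1/(2q)$.*

*Proof:* Put $b^2=a^2+\gamma<1$ and $\epsilon=\gamma^2/20$. Note that $a^2\ge1/2\ge1/q$ and $\epsilon<1/q$. If $\kappa>0$, then also $a^2=1-2\kappa(1-\kappa)$.

*Step 1: construction.* Take $X$ from Lemma IV.5 and let $K=\operatorname{conv}(X\cup\{0\})$. Cover $K$ by $n_0$ balls of squared radius $\epsilon/2$ centered in $K$. Call their centers the *base centers*. Since $(1-\epsilon)q>m$, we can choose a positive integer $M$ with
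$$(1-\epsilon)qM|X|>m(M|X|+n_0)+\frac{8n_0}{\epsilon\gamma}.\tag{7}$$
Set $n=M|X|+n_0$, and fix an integer $L>mn/\epsilon$.

Attach to each $x\in X$ a family of $M$ disjoint *groups* of $q$ indices, called *stalks*. Write $x_i$ and $x_\Gamma$ for the point of $X$ carrying a stalk $i$ or a group $\Gamma$. Take orthonormal vectors $f_i$, $f_{il}$ and $h_{xl}$, for $1\le l\le L$, all orthogonal to $X$. Define
$$v_{il}=x_i+\sqrt{1-\kappa}\,f_i+\sqrt\kappa\,f_{il},\qquad u_{xl}=x+b\,h_{xl},\qquad c_\Gamma=x_\Gamma+\frac{\sqrt{1-\kappa}}q\sum_{i\in\Gamma}f_i.$$

- If $\kappa=0$, let $\mathcal D$ be the union of $K$ and the segments from $0$ to all the points $v_{il}$, $u_{xl}$ and $c_\Gamma$.
- If $\kappa>0$, let $\mathcal D$ be the convex hull of the $v_{il}$ and $u_{xl}$. These vectors are linearly independent, so $\mathcal D$ is a simplex.

Each $z\in\mathcal D$ is a point of $K$ plus a vector orthogonal to $X$. Let $y(z)$ be the squared norm of that vector. The coordinates of $z$ along the $f_i$, $f_{il}$ and $h_{xl}$ are nonnegative. The weights $w_i=\langle z,f_i\rangle/\sqrt{1-\kappa}$ and $w_*=\sum_{x,l}\langle z,h_{xl}\rangle/b$ satisfy
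$$w_*+\sum_iw_i\le1,\qquad y(z)\le b^2w_*^2+\sum_iw_i^2.\tag{8}$$

*Step 2: a good covering.* We use the base centers and the $c_\Gamma$, which are $n$ points in all. If $y(z)\le b^2$, then $z$ is within squared distance $b^2+\epsilon/2\le a^2+2\gamma$ of a base center. Suppose now that $y(z)>b^2$.

If $\kappa=0$, then $z=\theta v_{il}$ for some stalk $i$, with $1\ge\theta>b>1/q$. For the group $\Gamma$ containing $i$,
$$\|z-c_\Gamma\|^2=a^2-2(1-\theta)(\theta-1/q)\le a^2.$$

If $\kappa>0$, let $w_i=1-t$ be the largest stalk weight, with $i\in\Gamma$. By (8), $y(z)\le\max(b^2,w_i)$, so $t<1/2$. Also by (8), $a^2<y(z)\le1-2t(1-t)$, so $t<\kappa\le1/4$.

The point $z$ is a convex combination of points $(1-t)v+tv'$, where $v=v_{il}$ for some $l$ and $v'$ is a vertex not belonging to stalk $i$. Directly from the definitions,
$$\|v-c_\Gamma\|^2=a^2,\qquad\langle v-c_\Gamma,v'-c_\Gamma\rangle\le0,\qquad\|v'-c_\Gamma\|^2\le\|v'\|^2+\|c_\Gamma\|^2\le4-a^2.$$
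Hence
$$\|z-c_\Gamma\|^2\le a^2(1-t)^2+(4-a^2)t^2=a^2-2t(a^2-2t)\le a^2.$$
In this case we finally project the centers onto the convex set $\mathcal D$, which does not increase their distance to any point of $\mathcal D$. In both cases $R_n^2\le a^2+2\gamma$.

*Step 3: a first bound for nets.* Let $P\in\mathcal D^{mn}$ be a net with $r=\mathcal H_{\rm DC}(P)$. Suppose for contradiction that $r^2/2\le1-\gamma$. Call $x\in X$ *remote* if it satisfies (6), and fix a remote $x$.

Each agent $z$ has $\langle z,h_{xl}\rangle>\epsilon$ for at most $1/\epsilon$ values of $l$. Since $L>mn/\epsilon$, some $l$ has $\langle z,h_{xl}\rangle\le\epsilon$ for every agent. An agent within distance $r$ of $u_{xl}$ then satisfies $r^2\ge\|z-x\|^2+b^2-2\epsilon$. By (6),
$$r^2/2>b^2-3\epsilon.\tag{9}$$

*Step 4: counting stalks.* Let $i$ be a stalk with $x_i$ remote. In the same way, choose $l$ with $\langle z,f_{il}\rangle\le\epsilon$ for every agent, and assign $i$ to an agent $z$ within distance $r$ of $v_{il}$. Expanding this distance gives
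$$2(1-\kappa)w_i(z)\ge1+\|z-x_i\|^2-r^2-2\epsilon.\tag{10}$$
By (6), the right side exceeds $\gamma-3\epsilon\ge\gamma/2$. Thus $w_i(z)\ge\gamma/4$, and each agent receives at most $4/\gamma$ stalks.

Call an agent *low* if $y(z)\le r^2/2-\epsilon$. A low agent is within squared distance $r^2/2-\epsilon/2$ of a base center. By (2), there are at most $2n_0/\epsilon$ low agents.

We claim that any other agent $z$ receives at most one stalk. By (9), such an agent satisfies
$$y(z)>b^2-4\epsilon>a^2+4\gamma/5.\tag{11}$$
Suppose that it receives two. If $\kappa=0$, then $z$ has two positive stalk weights, so it lies on a segment $[0,c_\Gamma]$. This gives $y(z)\le1/q\le a^2$, contradicting (11).

If $\kappa>0$, let $t\in[\gamma/4,1/2]$ be the smaller of the two weights. By (8), $y(z)\le1-2t(1-t)$. Substituting $\|z-x_i\|^2\ge y(z)$ and $r^2<2y(z)+2\epsilon$ in (10), we get
$$2(1-\kappa)t>1-y(z)-4\epsilon\ge2t(1-t)-4\epsilon.$$
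Therefore $t>\kappa-2\epsilon/t\ge\kappa-2\gamma/5$. On $[0,1/2]$ the function $1-2t(1-t)$ is decreasing and $2$-Lipschitz, with value $a^2$ at $\kappa$. Hence $y(z)\le a^2+4\gamma/5$, again contradicting (11). This proves the claim.

At most $mn+8n_0/(\epsilon\gamma)$ stalks are thus assigned. By Lemma IV.5, at least $(1-\epsilon)qM|X|$ are assigned. This contradicts (7). ■

**Theorem IV.7 (Price of an unknown mean)** *Let $m\ge1$ be an integer.*

*(i) In every domain, every limit configuration $P$ of $mn\ge2$ agents satisfies*
$$\mathcal H_{\rm DC}(P)\le\sqrt{2+2/m}\;R_n.$$

*(ii) For every $\lambda<\sqrt{2+2/m}$ there are $d$, $n$ and a star-shaped domain in $\mathbb R^d$ in which every net of $mn$ agents, and hence every limit configuration of $mn$ agents, has covering radius greater than $\lambda R_n$.*

*(iii) The domain in (ii) can be taken to be a simplex whenever*
$$\lambda<\lambda_m=\frac{2(m+1)}{\sqrt{m^2+(m+1)^2}}.$$

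*(iv) For every $\lambda<\sqrt2$ there is $n$ with the following property. For each $N\ge2$ there is a simplex, of dimension depending on $\lambda$ and $N$, in which every net of $N$ agents has covering radius greater than $\lambda R_n$.*

*Proof:* Cover $\mathcal D$ by $n$ balls of radius $R_n$. Among any $mn+1$ points of $\mathcal D$, some $m+1$ lie in one ball. By (1), $\Delta_{mn+1}\le\sqrt{2+2/m}\,R_n$, and Theorem IV.4 gives (i).

For (ii) and (iii), let $\gamma\to0$ in Proposition IV.6. The lower bound on the squared ratio tends to $2/a^2$. This equals $2+2/m$ for $\kappa=0$ and $\lambda_m^2$ for $\kappa=1/(2q)$.

For (iv), fix a small $\epsilon$ and choose $X$ and $n=n_0$ as in Step 1. Given $N$, take $L>N/\epsilon$ and $\mathcal D=\operatorname{conv}\{x+h_{xl}\}$. The base centers, projected onto $\mathcal D$, give $R_n^2\le1+\epsilon/2$. A net of $N$ agents with covering radius $r$ either has $r>\sqrt2$ or, by Step 3, satisfies (9) with $b=1$. In both cases $r^2>2-6\epsilon$. ■

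Note that $\lambda_1=4/\sqrt5>1.78$, and that $\lambda_m^2\ge2+2/m-1/m^2$ for all $m$. The domains do not depend on the covariance or on the noise level.

## V. Planar examples

The extremal domains above have high dimension. The failure of circumcenter configurations, however, is already visible in the plane.

### A. Two agents in a square

**Proposition V.1** *In $[0,1]^2$, every limit configuration of two agents has covering radius $1/\sqrt3$, whereas $R_2\le\sqrt5/4<1/\sqrt3$.*

*Proof:* The points $(\frac14,\frac12)$ and $(\frac34,\frac12)$ give the bound on $R_2$.

Let $P$ be a net with covering radius $r<1/\sqrt2$. Neither agent is within distance $r$ of two opposite corners, so the bisector of the agents crosses two opposite sides. One of the crossing points is at least $1/2$ from the midpoint of the agents. Hence $r^2\ge(\operatorname{sep}(P)^2+1)/4\ge(r^2+1)/4$, that is, $r\ge1/\sqrt3$.

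The points $(\frac12\pm\frac1{2\sqrt3},\frac12)$ form a net with this radius and one tight pair. Theorem IV.4 concludes the proof. ■

### B. Any number of agents in a trapezoid

**Theorem V.2 (Failure for every network size)** *For each $n\ge2$ there is a trapezoid whose multi-circumcenter problem has a unique solution $P_{\rm mcc}$, up to permutation, and this solution is not a net. Consequently $P_{\rm mcc}$ is not a limit configuration, and $\mathcal G^{(k)}(P_{\rm mcc})<0<\sup\mathcal G^{(k)}$ for all large $k$.*

*Proof:* For small $\alpha>0$, consider the rays from the origin at angles $\pm\alpha$, parametrized by arc length. The unit disk centered at $(x,0)$ meets each ray in the interval $[F_-(x),F_+(x)]$, where
$$F_\pm(x)=x\cos\alpha\pm\beta(x),\qquad\beta(x)=\sqrt{1-x^2\sin^2\alpha}.$$
Put $x_{n-1}=\sqrt3/(2\sin\alpha)$, so that $\beta(x_{n-1})=1/2$. We only use values of $x$ at bounded distance from $x_{n-1}$. There $\beta'=-\sqrt3\alpha+O(\alpha^2)$, and both $F_\pm$ are strictly increasing.

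Define $x_1<\dots<x_n$ by $F_+(x_j)=F_-(x_{j+1})$. Set $t_0=F_-(x_1)$ and $t_j=F_+(x_j)$. Let $\mathcal D$ have its vertices at $t_0$ and $t_n$ on the two rays, and let $P_{\rm mcc}$ consist of the points $(x_j,0)$.

The $j$th unit disk circumscribes the part of $\mathcal D$ between $t_{j-1}$ and $t_j$, which is the Voronoi cell of its center. Thus $\mathcal H_{\rm DC}(P_{\rm mcc})=1$. On the other hand,
$$x_n-x_{n-1}=\frac{1/2+\beta(x_n)}{\cos\alpha}=1-\sqrt3\alpha+O(\alpha^2)<1,$$
so $P_{\rm mcc}$ is not a net. Since $\beta$ is strictly decreasing, we also have
$$t_j-t_{j-2}>2\qquad(2\le j\le n-1).\tag{12}$$
It remains to show that, for small $\alpha$, no other $n$ unit disks centered in $\mathcal D$ cover it.

As $\alpha\to0$, translates of $\mathcal D$ converge to the rectangle $[0,n]\times[-\frac{\sqrt3}2,\frac{\sqrt3}2]$. A unit disk meets the two lines containing its long sides in total length at most $2$. For a disk meeting both lines, this follows from strict concavity of $\sqrt{1-u^2}$, and equality requires a center on the axis. For a disk meeting one line, equality requires a center on that line.

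In any covering of the rectangle by $n$ unit disks, equality must hold for every disk, and the chords tile both long sides. From left to right, the covering therefore splits into blocks. Each block is one disk centered on the axis, or two disks centered opposite each other on the long sides. The last block is not a pair, since $(n,0)$ would then be uncovered.

By compactness, for small $\alpha$ any covering of $\mathcal D$ is close to one of these and inherits its blocks. Each block has one chord on each ray. Consecutive chords meet, the first contains $t_0$, and the last contains $t_n$.

For the block ending with the $j$th disk, let $T_j$ be the mean of the right endpoints of its two chords, and put $T_0=t_0$. We show by induction that $T_j\le t_j$, with equality only if the first $j$ disks are those of $P_{\rm mcc}$.

For a pair we have $j\le n-1$, so $T_j\le t_{j-2}+2<t_j$ by (12). For a single disk centered at $(x,y)$, the means of the left and right endpoints are $x\cos\alpha\mp\bar\beta$, where
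$$\bar\beta=\frac12\sum_\pm\sqrt{1-(x\sin\alpha\pm y\cos\alpha)^2}\le\beta(x),$$
with equality only for $y=0$. Hence $F_-(x)\le T_{j-1}\le t_{j-1}=F_-(x_j)$. This gives $x\le x_j$ and $T_j\le F_+(x)\le t_j$. Equality forces $(x,y)=(x_j,0)$ and $T_{j-1}=t_{j-1}$, which completes the induction.

Since $T_n\ge t_n$, the covering is $P_{\rm mcc}$. The remaining assertions follow from Proposition IV.3 and Theorem IV.4. ■

## VI. Conclusions

The optimality of multi-circumcenter solutions in [1] depends on knowing the mean. Under near independence, a single unknown constant forces the agents to stay one covering radius apart. Over compact connected domains of all dimensions, this costs a factor of exactly $2$ in worst-case covering radius, or $\sqrt{2+2/m}$ with $m$ times as many agents.

Three questions are left open: (i) the exact constant for convex polytopes, which lies in $[4/\sqrt5,2]$ for $m=1$; (ii) the worst-case loss in a fixed dimension; and (iii) the design of distributed coordination laws that minimize the covering radius among nets.

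## References

[1] R. Graham and J. Cortés, "Asymptotic optimality of multicenter Voronoi configurations for random field estimation," preprint, July 17, 2007.

[2] M. E. Johnson, L. M. Moore, and D. Ylvisaker, "Minimax and maximin distance designs," *Journal of Statistical Planning and Inference*, vol. 26, pp. 131–148, 1990.

[3] N. A. C. Cressie, *Statistics for Spatial Data*. New York: Wiley, 1993.

[4] L. Pronzato and W. G. Müller, "Design of computer experiments: space filling and beyond," *Statistics and Computing*, vol. 22, pp. 681–701, 2012.

[5] S. V. Borodachov, D. P. Hardin, A. Reznikov, and E. B. Saff, "Optimal discrete measures for Riesz potentials," arXiv:1606.04128.

[6] A. V. Bondarenko, D. P. Hardin, and E. B. Saff, "Mesh ratios for best-packing and limits of minimal energy configurations," arXiv:1212.6211.

[7] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science*, vol. 38, pp. 293–306, 1985.

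[8] L. Pronzato and A. Zhigljavsky, "Quasi-uniform designs with optimal and near-optimal uniformity constant," arXiv:2112.10401.

[9] R. A. Rankin, "The closest packing of spherical caps in $n$ dimensions," *Proceedings of the Glasgow Mathematical Association*, vol. 2, pp. 139–144, 1955.

[10] J. Vybíral, "A variant of Schur's product theorem and its applications," arXiv:1909.11726.

[11] A. Heppes and H. Melissen, "Covering a rectangle with equal circles," *Periodica Mathematica Hungarica*, vol. 34, pp. 65–81, 1997.

[12] B. Bollobás and E. J. Cockayne, "Graph-theoretic parameters concerning domination, independence, and irredundance," *Journal of Graph Theory*, vol. 3, pp. 241–249, 1979.

## Appendix A. Entrywise powers of correlation matrices

Let $A$ be a real $n\times n$ correlation matrix. Its entrywise powers $A^{\circ j}$, $j\in\mathbb N$, are positive semidefinite by Schur's product theorem. Vybíral [10, Corollary 2] proved that
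$$A^{\circ2}\succeq\mathbf 1\mathbf 1^T/n.\tag{13}$$
We need a stable form of this inequality, and a way to transfer it to odd powers.

**Lemma A.1** *If $\mathbf 1^Tw=1$, then $w^TA^{\circ2}w\ge\dfrac1n+\dfrac1{4n^2}\max_{i\ne j}A_{ij}^2$.*

*Proof:* Write $A=V^TV$, where $V$ is square with unit columns $v_i$, and let $W=\operatorname{diag}(w)$. The matrix $VWV^T$ has trace one, so it equals $(I+F)/n$ with $\operatorname{tr}F=0$. Taking Frobenius norms,
$$w^TA^{\circ2}w=\|VWV^T\|_{\rm Fr}^2=\frac1n+\frac{\|F\|_{\rm Fr}^2}{n^2}.$$
If $\|F\|\ge1/2$, the result follows. Otherwise $I+F$ is invertible, hence so are $V$ and $W$. Then $V^T(I+F)^{-1}V=W^{-1}/n$ is diagonal. For $i\ne j$ we obtain
$$|A_{ij}|=\big|v_i^T\big(I-(I+F)^{-1}\big)v_j\big|\le2\|F\|\le2\|F\|_{\rm Fr}.\qquad■$$

**Lemma A.2** *There are numbers $\eta_k\to0$, depending only on $n$ and $k$, such that $A^{\circ(k+1)}\preceq(1+\eta_k)A^{\circ k}$ for all large odd $k$ and all $n\times n$ correlation matrices $A$ with nonnegative entries.*

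*Proof:* Fix $w\in\mathbb R^n$ and put $\phi(j)=w^TA^{\circ j}w\ge0$. For odd $j<k$, inequality (13) gives $A^{\circ(k-j)}\succeq\mathbf 1\mathbf 1^T/n$. Taking the entrywise product with $A^{\circ j}$ yields $\phi(j)\le n\phi(k)$.

Let $N=n^2$, $\ell=\lfloor k/(2N)\rfloor$ and
$$\psi(x)=x^{k/(2\ell)}-x^{(k-1)/(2\ell)}.$$
Both exponents tend to $N$, so $\delta_k=\max_{0\le t<N}\sup_{[0,1]}|\psi^{(t)}|$ tends to zero.

Let $\sum_{t<N}\beta_tx^t$ be the Lagrange interpolant of $\psi$ at the distinct values among the $A_{ij}^{2\ell}\in[0,1]$. In Newton's form, the divided difference of order $t$ is at most $\delta_k/t!$ in absolute value. It multiplies a polynomial whose coefficients have absolute sum at most $2^t$. Hence $\sum_t|\beta_t|\le e^2\delta_k$.

For every entry of $A$,
$$A_{ij}^{k+1}-A_{ij}^k=A_{ij}\,\psi(A_{ij}^{2\ell})=\sum_{t<N}\beta_tA_{ij}^{1+2\ell t}.$$
Each exponent $1+2\ell t$ is odd and smaller than $k$. Therefore
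$$\phi(k+1)-\phi(k)=\sum_{t<N}\beta_t\,\phi(1+2\ell t)\le ne^2\delta_k\,\phi(k),$$
and we may take $\eta_k=ne^2\delta_k$. ■
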